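\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Is}{\mathcal{I}_{\rm sat}}
\newcommand{\ps}{p_{\rm sat}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bin}{\mathrm{Bin}}
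\newcommand{\Bern}{\mathrm{Bern}}

\title{Sharp Recovery Bounds for Saturated Snapshot Compressive Imaging:\\ Visibility, Lower Bounds, and Mask Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshot compressive imaging (SCI) adds $B$ masked frames on one detector, which clips the sum at a threshold $T$. The existing guarantee for compression-based recovery from such data, due to Zhao and Jalali, has an error floor proportional to the expected fraction of clipped pixels. We prove that the same estimator has no floor as long as each individual entry of the scene is below $T$. The effect of clipping is described by the \emph{visibility} $v$ of an entry, the probability that its pixel stays unsaturated whether or not the entry is exposed. For every scene, threshold and Bernoulli mask density, the squared errors weighted by $v/\ln(e/v)$ obey a bound with no saturation term. This weight is optimal for all decoders, including its logarithm. For large $B$ and small errors, we determine the worst-case risk of the estimator at a given visibility up to absolute constants. We also find its exact worst-case noise amplification at every threshold, and locate the mask density that minimizes it. The main tool is a dimension-free anti-concentration inequality for linear forms on monotone subsets of the Boolean cube.
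\end{abstract}

\section{Introduction}

A snapshot compressive imaging (SCI) camera records a video or a spectral cube in a single exposure~\cite{survey}. Each of $B$ frames is multiplied by its own mask, and the detector adds the results. The frames are then separated computationally, using the fact that natural scenes are compressible.

Adding many frames can overload the detector. A pixel whose accumulated intensity reaches a threshold $T$ reports only that it has saturated. These losses are not independent erasures. A pixel saturates because its mask was open on many bright frames, so the surviving masks form a biased sample, and the bias depends on the unknown scene.

Zhao and Jalali~\cite{ZJ} gave the first recovery guarantee for this model. Their bound on the mean squared error contains an additive term proportional to the expected fraction $\ps$ of saturated pixels. That term persists without noise, without compression distortion, and with arbitrarily many pixels. If $T$ is at most half the largest possible intensity, their bound is vacuous once $\ps$ reaches order $1/B$.

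This paper shows that saturation rescales the error of their estimator rather than adding a floor to it, and identifies the scale factor. Each entry of the data cube has a visibility $v$, and its squared error is amplified by at most a constant times $\ln(e/v)/v$, in the weighted sense of Theorem~\ref{thm:main}. The factor $1/v$ accounts for the lost measurements. The logarithm accounts for the bias in the remaining ones.

\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove a visibility-weighted recovery bound with no saturation term, valid for every scene, threshold and mask density (Theorem~\ref{thm:main}).
\item We prove matching lower bounds. The noise and rate terms are optimal for all decoders, and the distortion term is tight for the estimator (Theorem~\ref{thm:lower}).
\item We give the exact worst-case noise amplification at a given threshold. We also reduce the $\ps$ term of~\cite{ZJ} to the best order possible for a bound that depends on $T$ only through $\ps$ (Theorem~\ref{thm:explicit} and Proposition~\ref{prop:sharp}).
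\item We turn the qualitative mask-design rule of~\cite{ZJ} into a quantitative one, and compare Bernoulli masks with all masks taking values in $[0,1]$ (Corollary~\ref{cor:mask}).
\end{itemize}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $(a)_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$, the last taken entrywise for vectors. The indicator of a set $\Ac$ is $\one_\Ac$, and $\E[Y;\Ac]=\E[Y\one_\Ac]$. The index $i\in[B]$ labels frames and $j\in[n]$ labels pixels. For $\xv\in\mathbb R^{nB}$, the \emph{profile} of pixel $j$ is $\xv^j=(x_{1j},\dots,x_{Bj})$.

\section{Related Work}

\subsection{Theoretical analysis of SCI}
Compression codes were introduced as priors for compressed sensing by Jalali and Maleki~\cite{JM}. Jalali and Yuan~\cite{JY} applied them to SCI with Gaussian masks, and Zhao and Jalali~\cite{ZJmask} treated binary masks. These papers assume a linear detector. The closest work is~\cite{ZJ}, whose model and estimator we use unchanged. Its Theorem~4.1 is, to our knowledge, the best previous guarantee for saturated SCI. The principle that the preferred mask density is below one half and decreases with the threshold also comes from~\cite{ZJ}.

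\subsection{Saturation and clipping}
Laska et al.~\cite{Laska} studied discarding clipped measurements and keeping them as inequalities. Recovery theorems for Gaussian matrices appear in~\cite{FN,SJAT}. Abdalla et al.~\cite{AFRT} obtained sharp stability bounds for spherical measurement vectors, and general bounds under small-ball assumptions. In censored regression, nondegeneracy of the design on the uncensored event is a classical hypothesis~\cite{Powell}. These results do not give the nondegeneracy needed for SCI, where each measurement vector is discrete, has nonzero mean, and sees only one pixel.

\subsection{Truncated Boolean distributions}
Visibility is closely related to the \emph{fatness} of a truncation set, introduced by Fotakis, Kalavasis and Tzamos~\cite{FKT} for learning product distributions; see also~\cite{CP}. In~\cite{FKT}, a lower bound on the conditional variance in every direction is a separate assumption. Keller and Klein~\cite{KK} found a logarithmic concentration effect for a linear form conditioned on its own tail. We need a bound for every linear form, with a separate weight for each coordinate.

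Our proof uses three standard ideas: one-sided control of a truncated loss, as in the small-ball method~\cite{Mendelson}; the level-1 inequality~\cite{OD}; and the clipped test function used for concentration inequalities in Stein's method~\cite{CGS}.

\section{Problem statement}

\subsection{Saturated SCI Observation Model}
Let $B\ge2$, $T>0$ and $\Qc\subseteq[-\rho/2,\rho/2]^{nB}$. The scene $\xv\in\Qc$ is fixed. The mask entries $d_{ij}$ are independent $\Bern(p)$ variables with $p\in(0,1)$. Put
\[
s=p(1-p),\qquad (\Hv\xv)_j=\langle\dv^j,\xv^j\rangle,\qquad
\Is=\{j:(\Hv\xv)_j\ge T\},\qquad \ps=\frac{\E|\Is|}{n}.
\]
As in~\cite{ZJ}, the decoder receives the masks, the set $\Is$, and $y_j=(\Hv\xv)_j+z_j$ for $j\notin\Is$. A noise vector is \emph{admissible} if $\|\zv\|_2\le\epsilon_z$. We allow it to depend on the masks. We write $\Pi$ for the coordinate projection onto the unsaturated pixels.

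\subsection{Compression-Based Recovery under Saturation}
Let $\Cc\subseteq[-\rho/2,\rho/2]^{nB}$ be a codebook with $|\Cc|\le e^R$, where $R\ge1$. We assume that its distortion is at most $\delta$: every $\xv\in\Qc$ has a codeword $\xt$ with $\|\xv-\xt\|_2^2\le nB\delta$. Any codebook can be projected into the cube without increasing its distortion. The estimator of~\cite{ZJ} is
\begin{equation}\label{eq:csp}
\xh\in\arg\min_{\cv\in\Cc}\Lc(\cv),\qquad
\Lc(\cv)=\sum_{j\notin\Is}\big(y_j-(\Hv\cv)_j\big)^2+\sum_{j\in\Is}\big(T-(\Hv\cv)_j\big)_+^2 .
\end{equation}
Let $\MSE=\|\xv-\xh\|_2^2/(nB)$ and $\beta_T=(B\rho/2-T)_+$. Written in terms of the codebook size, Theorem~4.1 of~\cite{ZJ} says that with probability at least $1-2e^{-t}$, up to an absolute constant,
\begin{equation}\label{eq:old}
\MSE\lesssim\Big(1+\frac{Bp}{1-p}\Big)\delta+\frac{\epsilon_z^2}{snB}
+\frac{\rho^2B}{s}\sqrt{\frac{R+t}{n}}
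+\frac{\rho\beta_T}{s}\Big(\ps+\sqrt{\frac tn}\Big).
\end{equation}
For $T\le B\rho/4$, the last term leaves a floor of order $\rho^2B\ps/s$.

\section{Theoretical Analysis}

Define the \emph{visibility} of entry $(i,j)$ of the scene by
\begin{equation}\label{eq:vis}
v_{ij}=\P\Big((x_{ij})_++\sum_{l\ne i}d_{lj}x_{lj}<T\Big).
\end{equation}
This is the probability that pixel $j$ is unsaturated for both values of $d_{ij}$. For nonnegative scenes it equals $\P(j\notin\Is\mid d_{ij}=1)$. For $t>0$, let
\[
\Delta_t=\sqrt{\Big(1+\frac{Bp}{1-p}\Big)\delta}+\frac{2\epsilon_z}{\sqrt{snB}}
+\sqrt{\frac{2t}{s}\Big(\delta\wedge\frac{\rho^2}{n}\Big)} .
\]
The first two summands are the distortion and noise terms of~\cite{ZJ}. None of the three depends on $T$. Each upper bound below holds simultaneously for all admissible noise vectors and all minimizers in~\eqref{eq:csp}.

\begin{theorem}\label{thm:main}
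Fix $\xv\in\Qc$, $t>0$ and $\ell\ge1$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:main}
\frac1{nB}\sum_{i,j}\frac{v_{ij}\,(x_{ij}-\hat x_{ij})^2}{\max\{\ell,\ln(e/v_{ij})\}}
\le4800\left[\Delta_t^2+\rho^2\Big(\frac1\ell+\frac1{sB}\Big)\frac{R+t}{n}\right],
\end{equation}
where terms with $v_{ij}=0$ are zero.
\end{theorem}

The threshold enters~\eqref{eq:main} only through the weights, which are $v_{ij}/\ln(e/v_{ij})$ for $\ell=1$. An overexposed region therefore does not weaken the guarantee elsewhere in the scene. A suitable choice of $\ell$ gives an unweighted bound.

\begin{corollary}\label{cor:mse}
Fix $v\in(0,1]$, let $L=\ln(e/v)$, and let $\phi_v$ be the fraction of entries with $v_{ij}<v$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:mse}
\MSE\le\rho^2\phi_v+\frac{4800}{v}\left[L\Delta_t^2+\rho^2\Big(1+\frac{L}{sB}\Big)\frac{R+t}{n}\right].
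\end{equation}
In particular, fix $B$, $p$ and $\rho$, and suppose that every entry of $\xv$ is below $T$. Then $\MSE\to0$ in probability as $\delta$, $\epsilon_z^2/n$ and $R/n$ tend to zero.
\end{corollary}

Thus $T>\rho/2$ removes the floor for all scenes, whereas~\eqref{eq:old} requires $T\ge B\rho/2$. Some such condition is necessary: in a nonnegative scene, an entry in $[T,\rho/2]$ can move within that interval without changing the data. For an example, take $p=1/2$, $x_{ij}\equiv\rho/4$ and $T=B\rho/8$, with $B$ large. About half the pixels saturate, and~\eqref{eq:old} is vacuous. All visibilities are close to $1/2$, so saturation costs only a constant factor in~\eqref{eq:mse}.

We next show that~\eqref{eq:mse} is sharp. The \emph{risk} of a decoder on $\Qc$ is
\[
\sup_{\xv\in\Qc}\ \E\sup_{\|\zv\|_2\le\epsilon_z}\MSE .
\]
Call $(T,\Qc,\Cc)$ a \emph{$v$-instance} if $\Cc$ has size at most $e^R$ and distortion at most $\delta$, and every entry of every scene in $\Qc$ has visibility at least $v$. With $L=\ln(e/v)$, put
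\[
M_1=\frac Lv\Big(1+\frac{Bp}{1-p}\Big)\delta,\qquad
M_2=\frac Lv\cdot\frac{\epsilon_z^2}{snB},\qquad
M_3=\frac{\rho^2R}{vn}.
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\in(0,1)$, $v\in(0,1/4]$ and $B\ge B_0(p,v)$. There is $\gamma=\gamma(p,v,B)>0$ such that, whenever $1\le R\le vn/2$, $\delta\le\gamma\rho^2$ and $\epsilon_z^2\le\gamma\rho^2n$:
\begin{enumerate}
\item[(a)] the supremum over $v$-instances of the risk of~\eqref{eq:csp} lies between $c(M_1+M_2+M_3)$ and $C(M_1+M_2+M_3)$;
\item[(b)] on some $v$-instance, every decoder has risk at least $c(M_2+M_3)$.
\end{enumerate}
The lower bounds use only nonnegative scenes.
\end{theorem}

By (b), the weight $v/\ln(e/v)$ cannot be replaced by a function of larger order as $v\to0$.

The constant in Theorem~\ref{thm:main} has not been optimized. If one uses only $T$, or only $\ps$, much better leading constants are available. For $T\ge\rho/2$, define
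\[
k=B\wedge\lfloor2T/\rho\rfloor,\qquad
\lambda=\lambda(p)=p(1-p)\,\P\big(\Bin(B-2,p)\le k-1\big).
\]

\begin{theorem}\label{thm:explicit}
Fix $\xv\in\Qc$, $t>0$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item[(a)] If $T\ge\rho/2$, then
$\displaystyle(1-\eta)^2\,\MSE\le\frac s\lambda\Delta_t^2+\frac{224\rho^2k(R+t)}{\eta^2\lambda nB}$.
\item[(b)] For every $T>0$,
$\displaystyle(1-\eta)^2\,\MSE\le\Delta_t^2+\frac{32\rho^2}{\eta}\Big(3+\frac1{sB}\Big)\Big(\ps+\frac{R+t}{2\eta n}\Big)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:explicit} implies~\eqref{eq:old} in every regime. Indeed,~\eqref{eq:old} is trivial unless $R+t\le n$. In that case take $\eta=1/2$ and use (b) if $\beta_T\ge\rho/2$. Otherwise $k\ge B-1$ and $\lambda=s$, and (a) applies. For $T\le B\rho/4$ and $sB\ge1$, part (b) alone lowers the floor by a factor of order $B/s$.

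The next lower bounds hold for every $B\ge2$ and every $p$.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Let $\xv\in[0,\rho/2)^{nB}$ and $v>0$. Let $\mathcal J$ be a nonempty set of entries, at most one per pixel, with visibilities at most $v$. For all small $\epsilon_z$, there is $\xv'$ differing from $\xv$ only on $\mathcal J$ such that every decoder has risk at least $\epsilon_z^2/(4pvnB)$ on $\{\xv,\xv'\}$.
\item[(b)] Fix $T\ge\rho/2$, $\theta\in(0,1)$ and a sufficiently small positive value of $\epsilon_z^2/n$. There are two-element classes $\Qc=\Cc$ for which the following holds with probability tending to one as $n\to\infty$. Every decoder has $\sqrt{\MSE}\ge\theta\epsilon_z/\sqrt{\lambda nB}$ for some scene and admissible noise, and~\eqref{eq:csp} has $\sqrt{\MSE}\ge2\theta\epsilon_z/\sqrt{\lambda nB}$ for some scene and admissible noise.
\item[(c)] Let $T=\rho/4$, $\epsilon_z=0$ and $m\in[n]$. There is a two-element class with $\ps=\frac mn(1-(1-p)^B)$ on which every decoder has risk at least $\frac{\rho^2}{64}\max\{1,\frac1{pB}\}\,\ps$.
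\end{enumerate}
\end{proposition}

For $p\le1/2$, part (a) matches the noise term of Theorem~\ref{thm:main} at each individual scene, up to the logarithm. Part (c) matches the $\ps$ term of Theorem~\ref{thm:explicit}(b) in the same range of $p$. Part (b) shows that the noise coefficient $2/\sqrt\lambda$ in Theorem~\ref{thm:explicit}(a) is exact. This makes $\lambda$ a natural criterion for mask design.

To compare with other designs, define the \emph{stability constant} of an arbitrary mask distribution as
\[
\inf\left\{\frac{\E\|(\Hv\xv)\wedge T-(\Hv\xv')\wedge T\|_2^2}{\|\xv-\xv'\|_2^2}:\ \xv\ne\xv'\in[0,\rho/2]^{nB}\right\}.
\]

\begin{corollary}\label{cor:mask}
Let $1\le k\le B-2$. The stability constant of $\Bern(p)$ masks equals $\lambda(p)$. It has a unique maximizer $p_k^*$, and
\[
\frac1B=p_1^*<p_2^*<\dots<p_{B-2}^*<\frac12,\qquad
\frac{k}{8B}\le\lambda(p_k^*)\le p_k^*\le\frac kB .
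\]
If $k\to\infty$ with $k\le B/2$, then $p_k^*\sim k/B$ and $\lambda(p_k^*)\sim\frac kB(1-\frac kB)$. Every mask distribution with entries in $[0,1]$, independent or not, has stability constant at most $2T/(\rho B)$.
\end{corollary}

So, for large $k\le B/2$, the best density makes the mean exposure of the brightest scene approximately equal to $T$. In terms of the stability constant, optimized Bernoulli masks are within a factor $16$ of every other design, and they are asymptotically optimal when $1\ll k\ll B$.

\textbf{Other noise models.} If $\zv$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of the masks, Theorems~\ref{thm:main} and~\ref{thm:explicit} hold with $\epsilon_z$ replaced by $\sigma\sqrt{2(R+t)}$ and failure probability $3e^{-t}$. If a fixed admissible $\zv$ is added before the saturation test, Theorem~\ref{thm:main} holds with $T$ replaced by $T-z_j$ in~\eqref{eq:vis}. Both claims are proved after Lemma~\ref{lem:reduce}.

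\section{Proofs of Main Theory}

\subsection{Reduction to a single pixel}
For a codeword $\cv$, define the noiseless loss $G(\cv)=\sum_jG_j(\cv)$ by
\[
G_j(\cv)=\begin{cases}\langle\dv^j,\xv^j-\cv^j\rangle^2,&j\notin\Is,\\[1mm]
(T-\langle\dv^j,\cv^j\rangle)_+^2,&j\in\Is.\end{cases}
\]
For $\tau>0$, let $\Gamma_\tau(\cv)=\sum_j\E[G_j(\cv)\wedge\tau^2]$. This is a deterministic function on $\Cc$.

\begin{lemma}\label{lem:reduce}
Fix $\tau,t>0$ and $\eta\in(0,1)$. With probability at least $1-2e^{-t}$, for all admissible $\zv$,
\[
(1-\eta)\Gamma_\tau(\xh)\le snB\Delta_t^2+\frac{\tau^2(R+t)}{2\eta}.
\]
\end{lemma}

\begin{proof}
We have $\Lc(\cv)=G(\cv)+2\langle\zv,\Pi\Hv(\xv-\cv)\rangle+\|\Pi\zv\|_2^2$ and $\|\Pi\Hv(\xv-\cv)\|_2^2\le G(\cv)$. Since $\Lc(\xh)\le\Lc(\xt)$,
\begin{equation}\label{eq:basic}
G(\xh)-G(\xt)\le2\langle\zv,\Pi\Hv(\xh-\xt)\rangle
\le2\epsilon_z\|\Pi\Hv(\xh-\xt)\|_2
\le2\epsilon_z\big(\sqrt{G(\xh)}+\sqrt{G(\xt)}\big).
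\end{equation}
Put $\uv=\xv-\xt$. At a saturated pixel $T\le(\Hv\xv)_j$, so $(T-(\Hv\xt)_j)_+\le|(\Hv\uv)_j|$. Hence
\begin{equation}\label{eq:basic2}
\sqrt{G(\xh)}\le\sqrt{G(\xt)}+2\epsilon_z\le\|\Hv\uv\|_2+2\epsilon_z .
\end{equation}
Next,
\[
\E\|\Hv\uv\|_2^2=s\|\uv\|_2^2+p^2\sum_j\Big(\sum_iu_{ij}\Big)^2\le snB\Big(1+\frac{Bp}{1-p}\Big)\delta .
\]
As a function of the mask entries, $\|\Hv\uv\|_2$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, where $\Lambda^2=\max_j\|\uv^j\|_2^2\le nB(\delta\wedge(\rho^2/n))$. A convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\Lambda\sqrt{2t}$ with probability at most $e^{-t}$~\cite[Theorem~6.10]{BLM}. Outside an event of that probability,~\eqref{eq:basic2} gives $G(\xh)\le snB\Delta_t^2$.

For fixed $\cv$, the variables $Y_j=G_j(\cv)\wedge\tau^2$ are independent. With $\theta=2\eta/\tau^2$,
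\[
e^{-\theta Y_j}\le1-\theta Y_j+\tfrac12\theta^2Y_j^2\le1-\theta(1-\eta)Y_j .
\]
Therefore $\E e^{-\theta G(\cv)}\le e^{-\theta(1-\eta)\Gamma_\tau(\cv)}$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ every $\cv\in\Cc$ satisfies $G(\cv)\ge(1-\eta)\Gamma_\tau(\cv)-(R+t)/\theta$. Neither event involves $\zv$, and together they prove the lemma.
\end{proof}

For Gaussian noise, condition on the masks and take a union bound over $\Cc$. The middle inequality of~\eqref{eq:basic} then holds with $\epsilon_z=\sigma\sqrt{2(R+t)}$, except with probability $e^{-t}$. For fixed noise added before the saturation test, define $\Is$ and $G_j$ using the threshold $T-z_j$. Each residual in $\Lc$ differs from the corresponding residual in $G$ by at most $|z_j|$. Thus $|\sqrt{\Lc}-\sqrt G|\le\epsilon_z$, which again gives~\eqref{eq:basic2}. The rest of the proof of Theorem~\ref{thm:main} treats each pixel separately and allows different thresholds.

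\subsection{Linear forms on monotone sets}
A subset of a Boolean cube is \emph{unate} if its indicator is monotone in each coordinate, in a direction that may depend on the coordinate. Halfspaces are unate, and so are restrictions of unate sets to subcubes. An \emph{$i$-edge} is a pair of points that differ only in coordinate $i$.

\begin{lemma}\label{lem:cube}
Let $\varepsilon$ be uniform on $\{-1,1\}^m$, and let $\Ac$ be unate with $q=\P(\Ac)>0$. Let $v_i$ be the fraction of $i$-edges with both endpoints in $\Ac$. Let $U=\mu+\langle\av,\varepsilon\rangle$ with $\mu\in\mathbb R$, and let $\tau>0$ satisfy $\tau^2\ge2\|\av\|_\infty^2$. Then
\[
\E[U^2\wedge\tau^2;\Ac]\ge\frac1{288K}\sum_iv_ia_i^2,
\qquad K=\max\Big\{\ln\frac2q,\ \frac{\|\av\|_2^2}{32\tau^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Write $W=\E[U^2\wedge\tau^2;\Ac]$ and $\kappa_i=|\E[\varepsilon_i;\Ac]|$. Because $\Ac$ is unate, the fraction of $i$-edges with exactly one endpoint in $\Ac$ is $2\kappa_i$. Consequently $q=v_i+\kappa_i$.

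For any vector $\bv$ and $\theta>0$, Jensen's inequality gives
\[
\exp\big(\theta\,\E[\,|\langle\bv,\varepsilon\rangle|\mid\Ac]\big)\le q^{-1}\E e^{\theta|\langle\bv,\varepsilon\rangle|}\le(2/q)\,e^{\theta^2\|\bv\|_2^2/2}.
\]
Optimizing over $\theta$ gives the first inequality below. Choosing $b_i=\E[\varepsilon_i;\Ac]$ in it gives the second, which is the level-1 inequality:
\begin{equation}\label{eq:level1}
\E[\,|\langle\bv,\varepsilon\rangle|;\Ac]\le q\sqrt{2K}\,\|\bv\|_2,\qquad
\sum_i\kappa_i^2\le2Kq^2 .
\end{equation}
Let $I=\{i:\kappa_i\le q/4\}$. By~\eqref{eq:level1}, at most $32K$ coordinates lie outside $I$.

\emph{Coordinates outside $I$.} The values of $U$ at the endpoints of an $i$-edge differ by $2|a_i|$, so their squares sum to at least $2a_i^2$. Since $\tau^2\ge2a_i^2$, this remains true after each square is truncated at $\tau^2$. Averaging over the edges inside $\Ac$ gives $W\ge v_ia_i^2$. Hence
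\begin{equation}\label{eq:few}
\sum_{i\notin I}v_ia_i^2\le32KW .
\end{equation}

\emph{Coordinates in $I$.} Let $Z=\sum_{i\in I}a_i\varepsilon_i$ and $\alpha=(\sum_{i\in I}a_i^2)^{1/2}$. If $\alpha=0$, then~\eqref{eq:few} finishes the proof. Otherwise set
\[
w=\frac{\alpha}{4\sqrt{2K}}\le\tau,\qquad \pi=\P(\Ac\cap\{|U|>w\}),\qquad f=\chi(U)\one_\Ac,
\]
where $\chi$ is the projection of $\mathbb R$ onto $[-w,w]$. The quantity $a_i\E[\varepsilon_if]$ is the average over $i$-edges of $a_i(f^+-f^-)/2$, where $f^\pm$ is the value at the endpoint with $\varepsilon_i=\pm1$. There are three kinds of edges.
\begin{itemize}
\item An edge inside $\Ac$ contributes a nonnegative amount, because $\chi$ is nondecreasing. It contributes exactly $a_i^2$ if $|U|\le w$ at both endpoints. Edges of this last type form a fraction at least $v_i-2\pi$ of all $i$-edges.
\item An edge with exactly one endpoint in $\Ac$ contributes at least $-w|a_i|/2$.
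\item An edge outside $\Ac$ contributes zero.
\end{itemize}
Thus $a_i\E[\varepsilon_if]\ge a_i^2(v_i-2\pi)-w|a_i|\kappa_i$. Sum over $i\in I$, where $v_i\ge3q/4$, and use Cauchy--Schwarz and~\eqref{eq:level1}:
\[
\E[Zf]\ge\alpha^2\Big(\frac{3q}4-2\pi\Big)-w\alpha q\sqrt{2K}=\alpha^2\Big(\frac q2-2\pi\Big).
\]
On the other hand,~\eqref{eq:level1} gives $\E[Zf]\le w\,\E[|Z|;\Ac]\le q\alpha^2/4$. Therefore $\pi\ge q/8$, and
\[
W\ge w^2\pi\ge\frac{q\alpha^2}{256K}\ge\frac1{256K}\sum_{i\in I}v_ia_i^2 .
\]
Combining this with~\eqref{eq:few} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:biased}
Let $\dv\in\{0,1\}^B$ have independent $\Bern(p)$ entries, and let $\Ac$ be unate. Let $v_i$ be the probability that the $i$-edge through $\dv$ lies inside $\Ac$. If $\|\uv\|_\infty\le\rho$, $\ell\ge1$ and $\tau^2=\rho^2(1+sB/\ell)$, then
\[
\E[\langle\dv,\uv\rangle^2\wedge\tau^2;\Ac]\ge\frac{s}{2400}\sum_{i:\,v_i>0}\frac{v_iu_i^2}{L_i},
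\qquad L_i=\max\{\ell,\ln(e/v_i)\}.
\]
\end{lemma}

\begin{proof}
Let $p_0=p\wedge(1-p)$, so that $s\le p_0\le2s$. Generate $\dv$ in two steps. First place each index in a set $\Sc$ independently with probability $2p_0$. Then let $d_i$ be an independent fair bit for $i\in\Sc$. For $i\notin\Sc$, let $d_i=0$ if $p\le1/2$ and $d_i=1$ otherwise.

Let $q(\Sc)$ and $v_i(\Sc)$ be the conditional versions of $\P(\Ac)$ and $v_i$. Then $q(\Sc)\ge v_i(\Sc)$ and $\E v_i(\Sc)=v_i$, and $v_i(\Sc)$ depends only on $\Sc\setminus\{i\}$. Apply Lemma~\ref{lem:cube} conditionally on $\Sc$, with $a_i=u_i/2$ for $i\in\Sc$. This gives
\begin{equation}\label{eq:mix}
\E[\langle\dv,\uv\rangle^2\wedge\tau^2;\Ac]\ge\sum_i\frac{u_i^2}{1152}\,\E\Big[\frac{v_i(\Sc)}{K(\Sc)};\,i\in\Sc\Big],
\quad K(\Sc)=\max\Big\{\ln\frac2{q(\Sc)},\frac{|\Sc|\rho^2}{128\tau^2}\Big\},
\end{equation}
where the ratio is zero if $q(\Sc)=0$.

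Fix $i$ with $v_i>0$, and define
\[
\mathcal E_i=\big\{v_i(\Sc)\ge v_i/4\big\}\cap\big\{|\Sc\setminus\{i\}|\le8sB+\ln(4/v_i)\big\}.
\]
Since $\E e^{|\Sc|}\le e^{2(e-1)p_0B}\le e^{8sB}$, the second condition fails with probability at most $v_i/4$. It follows that $\E[v_i(\Sc);\mathcal E_i]\ge v_i-v_i/4-v_i/4=v_i/2$.

On $\mathcal E_i$ we have $\ln(2/q(\Sc))\le\ln(8/v_i)\le L_i\ln8$. We also have $|\Sc|\le8sB+3L_i$, so $|\Sc|\rho^2/\tau^2\le8\ell+3L_i\le11L_i$. Hence $K(\Sc)\le L_i\ln8$ on $\mathcal E_i$. The event $\{i\in\Sc\}$ has probability at least $2s$ and is independent of $\Sc\setminus\{i\}$. The $i$th expectation on the right of~\eqref{eq:mix} is therefore at least $sv_i/(L_i\ln8)$. Finally, $1152\ln8<2400$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mse}}
Apply Lemma~\ref{lem:biased} at each pixel, with $\Ac=\{\dv:\langle\dv,\xv^j\rangle<T\}$ and $\uv=\xv^j-\cv^j$. The edge probabilities are the visibilities~\eqref{eq:vis}. For $\tau^2=\rho^2(1+sB/\ell)$ and every codeword $\cv$, we obtain
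\[
\Gamma_\tau(\cv)\ge\frac s{2400}\sum_{i,j}\frac{v_{ij}(x_{ij}-c_{ij})^2}{\max\{\ell,\ln(e/v_{ij})\}} .
\]
Lemma~\ref{lem:reduce} with $\eta=1/2$ now gives~\eqref{eq:main}.

For the corollary, take $\ell=L$. An entry with $v_{ij}\ge v$ has weight at least $v/L$, and every other entry has squared error at most $\rho^2$. This proves~\eqref{eq:mse}. If $x_{ij}<T$, the event in~\eqref{eq:vis} occurs whenever the other $B-1$ mask entries are zero. So $v_{ij}\ge(1-p)^{B-1}$, which gives the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Upper bound.} If $B\ge\max\{p^{-2},L/s\}$, then $1/s\le Bp/(1-p)$ and $L/(sB)\le1$. By~\eqref{eq:mse}, with probability at least $1-2e^{-t}$ the error is at most an absolute constant times $(1+t)(M_1+M_2+M_3)$, for all admissible noise. Integrating this tail bounds the risk.

For the lower bounds, it suffices to give a separate instance for each of $M_1$, $M_2$ and $M_3$, assuming that the term is positive. Call two scenes \emph{matched} if they have the same set $\Is$ for every choice of masks. Matched scenes have the same visibilities.

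\begin{lemma}\label{lem:two}
If $\xv,\xv'$ are matched and $\E\|\Pi\Hv(\xv-\xv')\|_2^2\le2\epsilon_z^2$, then every decoder has risk at least $\|\xv-\xv'\|_2^2/(8nB)$ on $\{\xv,\xv'\}$.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability at least $1/2$ the noise vectors $\pm\frac12\Pi\Hv(\xv'-\xv)$ are admissible. They make the two scenes produce the same data. The squared distances from the common output to $\xv$ and $\xv'$ sum to at least $\|\xv-\xv'\|_2^2/2$. Take expectations and average over the two scenes.
\end{proof}

\emph{A profile with visibility about $2v$.} Let $g$ be standard normal, and choose $\zeta\ge0$ with $\P(g\le-\zeta)=2v$. For an integer $m<B$, set
\[
k_m=\lfloor pm-\zeta\sqrt{sm}\rfloor,\qquad T=\frac\rho2\Big(k_m+\frac12\Big),\qquad \bv=\frac\rho2\one_{[m]}\in\mathbb R^B .
\]
A pixel with profile $\bv$ is unsaturated exactly when $N=\sum_{i\le m}d_i\le k_m$. Its visibilities are $\P(\Bin(m-1,p)\le k_m-1)$ for $i\le m$ and $\P(N\le k_m)$ for $i>m$. Both tend to $2v$ by the central limit theorem. For large $m$ they lie in $[v,3v]$, and $k_m\ge1$. A pixel with zero profile has all visibilities equal to one.

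\emph{The rate term.} Take $m=\lfloor B/2\rfloor$ and $\bv'=\frac\rho2\one_{[2m]\setminus[m]}$. Form $r=\lfloor R/\ln2\rfloor$ disjoint blocks of $\lfloor1/v\rfloor$ pixels. They fit because $R\le vn/2$. Let $\Qc=\Cc$ consist of the $2^r$ scenes in which each block is filled with $\bv$ or with $\bv'$, and all remaining pixels are zero. This is a $v$-instance.

The two profiles have disjoint supports, so they saturate independently. With probability at least $(1-3v)^{2/v}\ge4^{-8}$, the masks saturate every pixel of a given block under both profiles. Draw the scene uniformly from $\Qc$. On that event the data are independent of the profile of the block. The expected squared error per pixel of the block is then at least $\|\bv-\bv'\|_2^2/4=m\rho^2/8$. Every decoder therefore has risk at least
\[
4^{-8}\,\frac{r\lfloor1/v\rfloor\, m\rho^2}{8nB}\ge cM_3 .
\]

\emph{A poorly observed direction.} Now take $m=\lfloor\sqrt B\rfloor$ and
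\[
\uv=-\one_{[m]}+\frac{k_m}{p(B-m)}\one_{[B]\setminus[m]} .
\]
Then $\langle\dv,\uv\rangle=k_m-N+\xi$, where $\xi$ is independent of $N$, has mean zero, and has variance at most $sm^2/(B-m)=o(sm)$. The standardized binomial variables have bounded fourth moments. So the central limit theorem gives, as $B\to\infty$,
\[
\frac1{sm}\E[\langle\dv,\uv\rangle^2;N\le k_m]\longrightarrow\E[(g+\zeta)^2;g\le-\zeta]=2v\,\E Y^2,
\]
where $Y$ has density proportional to $e^{-\zeta y-y^2/2}$ on $[0,\infty)$.

Integration by parts gives $\zeta\E Y+\E Y^2=1$ and $\zeta\E Y^2+\E Y^3=2\E Y$. Hence $\zeta^2\E Y^2\le2(1-\E Y^2)$, that is, $\E Y^2\le2/(2+\zeta^2)$. Also $2v\ge(2\pi)^{-1/2}e^{-(\zeta+1)^2/2}$, which implies $L\le4+\zeta^2$. Thus $\E Y^2\le4/L$. Since $\|\uv\|_2^2\ge m$, for all large $B$ we have
\[
\E[\langle\dv,\uv\rangle^2;N\le k_m]\le\frac{9sv}{L}\|\uv\|_2^2 .
\]

Every mask satisfies $|\langle\dv,\bv\rangle-T|\ge\rho/4$. For $0\le\alpha\le\rho/(8\|\uv\|_1)$, the profile $\bv+\alpha\uv$ therefore saturates for the same masks as $\bv$, and it lies in $[0,\rho/2]^B$. Suppose that each profile of $\xv$ is $\bv$ or zero, and form $\xv'$ by replacing every $\bv$ by $\bv+\alpha\uv$. The two scenes are matched, their visibilities are at least $v$, and
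\begin{equation}\label{eq:weak}
\E\|\Pi\Hv(\xv-\xv')\|_2^2\le\frac{9sv}{L}\|\xv-\xv'\|_2^2 .
\end{equation}
In both uses below, at least half the pixels have profile $\bv$. The required $\alpha^2$ is then at most $\gamma\rho^2$ times a function of $(p,v,B)$, so it is in the allowed range when $\gamma$ is small.

\emph{The noise term.} Give every pixel of $\xv$ the profile $\bv$, and let $\Qc=\Cc=\{\xv,\xv'\}$. Choose $\alpha$ so that the right side of~\eqref{eq:weak} equals $2\epsilon_z^2$. By Lemma~\ref{lem:two}, every decoder has risk at least $M_2/36$.

\emph{The distortion term.} Give $n'=\lfloor n/2\rfloor$ pixels of $\xv$ the zero profile and the rest the profile $\bv$. Form $\xt$ by raising every entry of the zero pixels to $\sqrt{n\delta/n'}$, which is at most $\rho/2$ for small $\gamma$. Then $\Qc=\{\xv,\xv'\}$ and $\Cc=\{\xt,\xv'\}$ form a $v$-instance. Let the scene be $\xv$ and the noise be zero.

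If $Bp\ge16$, Chebyshev's inequality shows that the zero pixels have at least $n'Bp/2$ open mask entries in total, with probability at least $3/4$. These pixels never saturate, so Cauchy--Schwarz then gives $\Lc(\xt)\ge nB^2p^2\delta/4$.

Choose $\alpha$ so that the right side of~\eqref{eq:weak} equals $nB^2p^2\delta/8$. Since the scenes are matched, $\Lc(\xv')=\|\Pi\Hv(\xv-\xv')\|_2^2$. By Markov's inequality, this is less than $nB^2p^2\delta/4$ with probability at least $1/2$. So with probability at least $1/4$, the estimator returns $\xv'$ and
\[
\MSE=\frac{L}{72v}\cdot\frac{Bp}{1-p}\,\delta\ge\frac{M_1}{144}.
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}
\begin{lemma}\label{lem:trunc}
Let $\xi$ be bounded, with $\E\xi=0$ and $\E\xi^4\le V\E\xi^2$ for some $V>0$. Let $\eta\in(0,1)$ and $\tau^2=32V/\eta$. For every real $\mu$,
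\[
\E[(\mu+\xi)^2\wedge\tau^2]\ge(1-\eta)\big(\E\xi^2+(\mu^2\wedge V)\big).
\]
\end{lemma}

\begin{proof}
If $\mu^2\le16V$, then $\E(\mu+\xi)^4\le8(\mu^4+\E\xi^4)\le128V\,\E(\mu+\xi)^2$. The claim follows from $y\wedge\tau^2\ge y-y^2/(4\tau^2)$. Now let $\mu^2>16V$. Jensen's inequality gives $\E\xi^2\le V$, so $(\mu+\xi)^2\ge4V$ with probability at least $3/4$. The left side is then at least $3V$, and the right side is at most $2V$.
\end{proof}

Fix a codeword $\cv$ and a pixel $j$. Write $\dv=\dv^j$ and $\uv=\xv^j-\cv^j$.

(a) If $\|\dv\|_1\le k$, then both $\langle\dv,\xv^j\rangle$ and $\langle\dv,\cv^j\rangle$ are at most $T$. Hence $G_j(\cv)=\langle\dv,\uv\rangle^2$, even if the pixel is exactly at the threshold. Let $\bar u=B^{-1}\sum_iu_i$ and $\omega^2=B^{-1}\sum_i(u_i-\bar u)^2\le\rho^2$. Condition on $\|\dv\|_1=m$, where $1\le m\le k$. Then $\langle\dv,\uv\rangle=m\bar u+\xi$, with
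\[
\E\xi=0,\qquad \E\xi^2=B\lambda_m\omega^2,\qquad \lambda_m=\frac{m(B-m)}{B(B-1)} .
\]
Up to sign, $\xi$ is a sum of $m'=m\wedge(B-m)$ draws without replacement from the numbers $u_i-\bar u\in[-2\rho,2\rho]$. The expectation of a continuous convex function of such a sum is at most its value for draws with replacement~\cite[Theorem~4]{Hoeffding}. Since $\E\xi^2\ge m'\omega^2/2$,
\[
\E\xi^4\le4m'\rho^2\omega^2+3m'^2\omega^4\le7m'^2\rho^2\omega^2\le14k\rho^2\,\E\xi^2 .
\]
Apply Lemma~\ref{lem:trunc} with $V=14k\rho^2$. Because $(m\bar u)^2\wedge V\ge m\bar u^2\ge B\lambda_m\bar u^2$, the conditional truncated moment is at least $(1-\eta)\lambda_m\|\uv\|_2^2$. Moreover,
\[
\sum_{m=1}^k\lambda_m\P(\|\dv\|_1=m)=\P(d_1=1,\ d_2=0,\ \|\dv\|_1\le k)=\lambda .
\]
With $\tau^2=448k\rho^2/\eta$, we conclude that
\begin{equation}\label{eq:lambda}
\E[\langle\dv,\uv\rangle^2\wedge\tau^2;\|\dv\|_1\le k]\ge(1-\eta)\lambda\|\uv\|_2^2 .
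\end{equation}
Thus $\Gamma_\tau(\cv)\ge(1-\eta)\lambda\|\xv-\cv\|_2^2$, and Lemma~\ref{lem:reduce} gives (a).

(b) The variable $\xi=\sum_i(d_i-p)u_i$ satisfies $\E\xi^2=s\|\uv\|_2^2$ and
\[
\E\xi^4\le s\sum_iu_i^4+3s^2\|\uv\|_2^4\le\rho^2(1+3sB)\,\E\xi^2 .
\]
Let $\tau^2=32\rho^2(1+3sB)/\eta$. Pointwise, $G_j(\cv)\wedge\tau^2\ge(\langle\dv,\uv\rangle^2\wedge\tau^2)-\tau^2\one_{\{j\in\Is\}}$. By Lemma~\ref{lem:trunc},
\[
\Gamma_\tau(\cv)\ge(1-\eta)s\|\xv-\cv\|_2^2-\tau^2n\ps .
\]
Lemma~\ref{lem:reduce} gives (b).\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
(a) Form $\xv'$ by adding $\alpha>0$ to the entries in $\mathcal J$. There are finitely many masks, and non-saturation is a strict inequality, so the scenes are matched for small $\alpha$. We have
\[
\E\|\Pi\Hv(\xv-\xv')\|_2^2=p\alpha^2\sum_{(i,j)\in\mathcal J}v_{ij}\le pv\|\xv-\xv'\|_2^2 .
\]
Choose $\alpha$ so that the right side is $2\epsilon_z^2$, and apply Lemma~\ref{lem:two}.

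(b) Choose $\beta\in(0,\rho/2)$, with $(k+1)\beta>T$ if $k<B$. Let all entries of $\xv$ equal $\beta$. Form $\xv'$ by adding $\alpha$ to the first frame and subtracting $\alpha$ from the second. For small $\alpha$, both scenes saturate exactly at the pixels with more than $k$ open entries. Hence $\|\xv-\xv'\|_2^2=2n\alpha^2$, and $\|\Pi\Hv(\xv-\xv')\|_2^2$ is distributed as $\alpha^2\Bin(n,2\lambda)$.

Choose $\alpha$ so that $\|\xv-\xv'\|_2=2\theta\epsilon_z/\sqrt\lambda$. With probability tending to one, $0<\|\Pi\Hv(\xv-\xv')\|_2<2\epsilon_z$. The noise vectors in Lemma~\ref{lem:two} then force an error of at least $\|\xv-\xv'\|_2/2$ on one of the scenes. For the scene $\xv$, the noise $\kappa\Pi\Hv(\xv'-\xv)$ is also admissible for some $\kappa>1/2$. It gives $\Lc(\xv')<\Lc(\xv)$, so~\eqref{eq:csp} returns $\xv'$.

(c) On $m$ pixels, let all entries of $\xv$ be $\rho/4$ and all entries of $\xv'$ be $\rho/2$. Let both scenes vanish elsewhere. Each of these $m$ pixels saturates unless its mask is entirely closed, so the data are always identical. The risk is at least $\|\xv-\xv'\|_2^2/(4nB)=\rho^2m/(64n)$, while $\ps\le\frac mn(1\wedge pB)$.\qed

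\subsection{Proof of Corollary~\ref{cor:mask}}
Letting $\eta\to0$ in~\eqref{eq:lambda} shows that the stability constant is at least $\lambda$. The pair in the proof of Proposition~\ref{prop:sharp}(b) attains this value.

The binomial probability $F(p)=\P(\Bin(B-2,p)\le k-1)$ is a constant multiple of $\int_p^1w^{k-1}(1-w)^{B-2-k}\,dw$. Put $h_k=-F'/F$. The substitution $w=p+(1-p)y$ gives
\[
\frac1{h_k(p)}=(1-p)\int_0^1\Big(1+\frac{1-p}{p}\,y\Big)^{k-1}(1-y)^{B-2-k}\,dy .
\]
So $h_k(p)$ is positive, increasing in $p$, and strictly decreasing in $k$. Consequently
\[
(\ln\lambda)'(p)=\frac1p-\frac1{1-p}-h_k(p)
\]
is strictly decreasing, positive near zero, and negative at $1/2$. Its unique zero $p_k^*$ is below $1/2$ and strictly increasing in $k$.

Next, $\lambda(p)=\sum_{m=1}^k\binom{B-2}{m-1}p^m(1-p)^{B-m}$. The $m$th summand increases up to $p=m/B$ and decreases afterwards. This gives $p_1^*=1/B$ and $p_k^*\le k/B$. At $p=k/(2B)$, Markov's inequality gives $F(p)\ge1/2$. Hence $p_k^*\ge\lambda(p_k^*)\ge k/(8B)$.

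For the asymptotics, let $\kappa=k/B\le1/2$ and write $p_k^*=\theta\kappa$ with $\theta\le1$. At $p=(1-k^{-1/3})\kappa$, Chebyshev's inequality gives $F(p)\ge1-k^{-1/3}$. Therefore
\[
(1-k^{-1/3})^2\le\frac{\lambda(p_k^*)}{\kappa(1-\kappa)}\le\frac{\theta(1-\theta\kappa)}{1-\kappa}\le1-(1-\theta)^2,
\]
which proves both asymptotic statements.

Finally, consider any mask distribution with entries in $[0,1]$. Let all entries of $\xv$ equal $\rho/2$, and form $\xv'$ by lowering entry $(i,j)$ by $\alpha$. As $\alpha\downarrow0$, dominated convergence shows that the ratio defining the stability constant tends to $\E[d_{ij}^2;\|\dv^j\|_1\le2T/\rho]$. Since $\sum_id_{ij}^2\le\|\dv^j\|_1$, the average of these limits over $i$ is at most $2T/(\rho B)$.\qed

\section{Conclusion}
Compression-based SCI has no saturation floor when the individual entries of the scene are below the detector threshold. Clipping instead weights the error at each entry by $v/\ln(e/v)$, and this dependence on the visibility is optimal. Over all scenes, the noise amplification is governed by an explicit binomial probability, which also determines the best Bernoulli density.

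Three limitations remain. The distortion term is shown to be tight only for the estimator~\eqref{eq:csp}, and another decoder may do better. Theorem~\ref{thm:lower} concerns large $B$ and small errors, and all our noise lower bounds use noise that depends on the masks. As in~\cite{ZJ}, the guarantees apply to a search over the codebook and do not cover plug-and-play iterations such as SAPnet.

\end{document}
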